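# Parameter-shared embedding tables by rounding: a short proof of the JLT guarantee ($9^d$ test vectors from three letters)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation model keeps one vector per token in an $n\times d$ embedding table, and $n$ can be enormous. Desai and Shrivastava showed that a Johnson–Lindenstrauss transform (JLT) for $9^d+n$ points compresses such a table while approximately preserving every row. Their proof uses a net of the sphere, a volume bound and an infinite series. We give a proof that uses none of these. It rounds the squared coordinates of an error vector upward, and the number $9^d$ appears as a count of words of length $2d$ in three letters. We also correct a constant. With the usual meaning of a JLT, the stated error $\epsilon$ is false, the original argument yields $2\epsilon$, and ours yields $\sqrt2\,\epsilon$ from the same hypothesis. The resulting memory bound is unchanged.

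## 1 Introduction

Deep recommendation models represent each categorical token by a row of an embedding table [1]. In the criteo-tb benchmark, these tables occupy about 100GB [2]. Proposals for shrinking them include (1) composing embeddings from smaller tables [3], (2) tensor factorization [4], and (3) sharing weights through hashing [5]. This paper concerns the theory behind the third approach.

Desai and Shrivastava [2] model it as a *parameter sharing setup* (PSS). Their main theorem says that a table $E$ can be replaced by a sketch $SE$, where $S$ is any JLT with suitable parameters. For tables with bounded singular values, $\mathcal O(\epsilon^{-2}\max(d^2,d\log n))$ learnable parameters then suffice.

The difficulty is that a JLT controls finitely many vectors, while a PSS must be accurate in every direction. The usual remedy is to find a test vector *close* to each direction and then bound the difference. Closeness is more than we need. The error of a row is a linear functional, so it is enough to find a test vector with the *same signs and larger coordinates*. Rounding upward produces one, and leaves no difference to bound. Edmunds and Netrusov [6] used upward rounding to estimate entropy numbers. We use an integer version of their idea, for which the counting is immediate.

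The complete proof is in Appendix A and relies on no cited result. It covers every table, every JLT and every failure probability covered in [2], with the same number $9^d+n$ of points. We also show that the constant printed in [2] cannot be reached by any proof under the usual definition of a JLT.

## 2 Theory of parameter sharing with JLTs

### 2.1 General setup

Let $E\in\mathbb R^{n\times d}$ be a nonzero table with rows $E[0],\dots,E[n-1]$ and largest singular value $\sigma(E)$. We write $e_0,\dots,e_{n-1}$ for the standard basis of $\mathbb R^n$ and $\|\cdot\|$ for the Euclidean norm. The definitions follow [2].

**Definition 1 (Parameter sharing setup).** A PSS consists of an array $M$ of $|M|$ weights and a map $\mathcal M$ that assigns a vector $\mathcal M(M,i)\in\mathbb R^d$ to each token $i$.

### 2.2 $(1\pm\epsilon)$ PSS and row errors

**Definition 2 ($(1\pm\epsilon)$ PSS).** Let $r_i=\mathcal M(M,i)-E[i]$ be the error in row $i$. The setup is a $(1\pm\epsilon)$ PSS for $E$ if $|\langle r_i,x\rangle|\le\epsilon\|x\|$ for all tokens $i$ and all $x\in\mathbb R^d$.

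By Cauchy–Schwarz and the choice $x=r_i$, this is equivalent to

$$\|r_i\|\le\epsilon\quad\text{for every } i. \tag{1}$$

The triangle inequality then shows that distances between embeddings change by at most $2\epsilon$, which is Theorem 3 of [2].

### 2.3 $(1\pm\epsilon)$ PSS via rounding

**Definition 3 (JLT).** A random matrix $S\in\mathbb R^{k\times n}$ is a $JLT(\eta,\delta,f)$ if, for each fixed set $V\subset\mathbb R^n$ of at most $f$ vectors, with probability at least $1-\delta$,

$$|\langle Su,Sv\rangle-\langle u,v\rangle|\le\eta\,\|u\|\,\|v\|\quad\text{for all }u,v\in V. \tag{2}$$

We call the JLT *simultaneous* if a single event of probability at least $1-\delta$ works for all such $V$.

The wording in [2, 7] puts the probability before the set, so read literally it describes a simultaneous JLT. For $\eta<1$, that forces $k\ge n$ and allows no compression. The fixed-set meaning is the one those papers use in their applications. We treat both readings of the main theorem [2, Theorem 5].

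**Theorem 4.** *Let $S$ be a $JLT(\epsilon/\sigma(E),\,\delta,\,9^d+n)$, and put*

$$M=SE,\qquad \mathcal M(M,i)=(Se_i)^\top M. \tag{3}$$

*With probability at least $1-\delta$, this is a $(1\pm\sqrt2\,\epsilon)$ PSS for $E$. If the JLT is simultaneous, the same holds with $\epsilon$ in place of $\sqrt2\,\epsilon$.*

*Proof.* Appendix A has the details; the idea is as follows. Scale a row error to have squared length $d$. Round each squared coordinate up to an integer and keep the signs. This cannot decrease the inner product with the error, and it at most doubles the squared length. At most $9^d$ vectors can result, so the JLT controls all of them in advance. ∎

Equivalently, a $JLT\big(\epsilon/(\sqrt2\,\sigma(E)),\delta,9^d+n\big)$ gives a $(1\pm\epsilon)$ PSS. The memory bound [2, Corollary 6] therefore holds with error exactly $\epsilon$.

**Corollary 5.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le\sigma(E)$ and $0<\delta<1$. Let $S\in\mathbb R^{k\times n}$ have independent $\mathcal N(0,1/k)$ entries, where*

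$$k\ge C\,\frac{\sigma(E)^2}{\epsilon^2}\big(\log(1/\delta)+\max(d,\log n)\big).$$

*Then (3) is a $(1\pm\epsilon)$ PSS with probability at least $1-\delta$.*

*Proof.* The Johnson–Lindenstrauss lemma [7, Theorem 4] gives an absolute constant $C_0$ such that, for $0<\eta,\delta<1$ and $f\ge2$, this matrix is a $JLT(\eta,\delta,f)$ whenever $k\ge C_0\eta^{-2}\log(f/\delta)$. Take $\eta=\epsilon/(\sqrt2\,\sigma(E))$ and $f=9^d+n$. Since $\log f\le4\max(d,\log n)$, Theorem 4 applies with $C=8C_0$. ∎

For $\epsilon>\sigma(E)$ no memory is needed, because the zero table satisfies (1).

### 2.4 Limits of the guarantee

**The constant must exceed 1.** The appendix of [2] evaluates $\sum_{i\ge0}2^{-i}$ as $1$. With the correct value, that argument gives error $2\epsilon$. Some loss is unavoidable, however many points the JLT handles.

**Theorem 6.** *Let $n>d\ge2$, let $0<\epsilon,\delta<1$, and let $f$ be any positive integer. There are a table $E$ with $\sigma(E)=1$ and a $JLT(\epsilon,\delta,f)$ for which (3) is never a $(1\pm\epsilon)$ PSS.*

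*Proof.* See Appendix B. We place a distortion slightly larger than $\epsilon$ in a random direction, where a fixed finite set is unlikely to detect it. ∎

**Every constant above 1 is possible with more points.** Let $b$ be a positive integer. In Appendix A, scale the error to squared length $b$ and use words of length $b+d$. The same proof gives error $\sqrt{1+d/b}\;\epsilon$ from a $JLT(\epsilon/\sigma(E),\delta,3^{b+d}+n)$.

### 2.5 Rounding and existing methods

Viewing $e_i^\top Ex$ as the inner product of $e_i$ and $Ex$ is the starting point of [2], and we keep it. The methods below differ in how they pass from finitely many $x$ to all $x$.

- **A net and a series.** The proof in [2] follows Woodruff [7, Section 2.1]. It takes a $1/2$-net in the column space of $E$, bounds its size by volume, and expands each vector as an infinite combination of net points.

- **A net and one approximation step.** The shortest earlier route we know combines Lemmas 5.2 and 5.3 of Vershynin [8]. One chooses a maximal $1/4$-separated subset of the sphere and shows that it is a net. One then bounds its size by $9^d$ using the volumes of disjoint balls, and finally absorbs the approximation error. This gives the factor $4/3$, or $32/31$ if one uses $\langle u,v\rangle=1-\|u-v\|^2/2$ for unit vectors. These constants are better than ours, but they require the packing argument.

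- **Integer grids.** Feige and Ofek [9] and Arora, Hazan and Kale [10] round the coordinates themselves, and Sarlós [11] applied this method to JLTs. It requires a count of lattice points in a Euclidean ball and a bound on the rounding error.

- **Upward rounding.** Edmunds and Netrusov [6, Lemma 2.2] dominate every probability vector by a member of an exponentially large dyadic family, which they count level by level. See also [12, Lemma 9]. This is the closest precedent for our argument. We round to consecutive integers instead, so the classical stars-and-bars encoding does the counting, with the signs serving as bars.

| Method | Test vectors | Counted by | Passage to all directions |
|---|---|---|---|
| [2, 7] | maximal separated set | volume | infinite series |
| [8] | maximal separated set | volume | approximation estimate |
| [9–11] | explicit grid | lattice points in a ball | approximation estimate |
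| Appendix A | signed square roots | three-letter words | termwise comparison |

*Table 1: Ways to reduce the PSS condition to finitely many tests.*

## 3 Conclusion

The JLT guarantee for embedding tables follows from one rounding step and a count of three-letter words. Under the usual definition of a JLT, the guarantee must carry a constant larger than $1$. Rounding gives $\sqrt2$ where the original argument gives $2$, and the memory needed for a given accuracy keeps the same order.

## Appendix A. Proof of Theorem 4

Let $S$ be a $JLT(\epsilon/\sigma(E),\delta,9^d+n)$, and let $r_i$ be the row errors of the setup (3). Whenever (2) holds for the pair $e_i,\,Ex$, we have

$$|\langle r_i,x\rangle|=|\langle Se_i,SEx\rangle-\langle e_i,Ex\rangle|\le\frac{\epsilon}{\sigma(E)}\|Ex\|\le\epsilon\|x\|. \tag{4}$$

For a simultaneous JLT, this holds for all $i$ and $x$ on one event of probability at least $1-\delta$, which proves the second claim. We now prove the first.

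**Test vectors.** Let

$$T=\big\{(\pm\sqrt{m_1},\dots,\pm\sqrt{m_d}) : m_j\text{ positive integers},\ m_1+\dots+m_d=2d\big\}.$$

Spell each coordinate as its sign followed by $m_j-1$ dots. For example, $(\sqrt3,-1,\sqrt2)$ becomes ${+}\,{\bullet}\,{\bullet}\,{-}\,{+}\,{\bullet}$. The word has length $2d$ and determines the vector, so $|T|\le3^{2d}=9^d$.

Apply the JLT property to the fixed set $\{e_0,\dots,e_{n-1}\}\cup\{Ez:z\in T\}$. With probability at least $1-\delta$, inequality (4) holds for every $i$ and every $x\in T$. Assume that it does.

**Rounding.** Let $r$ be any nonzero row error, and put $y=\sqrt d\,r/\|r\|$. The positive integers $m_j=\lfloor y_j^2\rfloor+1$ have sum at most $2d$. Increase $m_1$ if necessary to make the sum exactly $2d$. Let $z\in T$ have coordinates $\pm\sqrt{m_j}$ with the signs of $y$, taking $+$ where $y_j=0$. Then $y_j^2\le y_jz_j$ for every $j$, so

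$$d=\|y\|^2\le\langle y,z\rangle=\frac{\sqrt d}{\|r\|}\langle r,z\rangle\le\frac{\sqrt d}{\|r\|}\,\epsilon\sqrt{2d}.$$

Hence $\|r\|\le\sqrt2\,\epsilon$, and (1) completes the proof. ∎

## Appendix B. Proof of Theorem 6

Fix $n>d\ge2$, $0<\epsilon,\delta<1$ and $f$.

**Construction.** Let $E$ have columns $e_1,\dots,e_d$, so that $\sigma(E)=1$. Let $w$ be a uniformly random unit vector in their span. Since $d\ge2$, the probability that $|\langle w,e_1\rangle|>\rho$ tends to $0$ as $\rho\uparrow1$. Fix $\rho\in(\epsilon,1)$ for which it is at most $\delta/f$. Put

$$A=\frac\epsilon\rho\,\big(e_0w^\top+we_0^\top\big),\qquad S=(I+A)^{1/2}.$$

The square root exists because $A$ is symmetric and its nonzero eigenvalues are $\pm\epsilon/\rho\in(-1,1)$.

**$S$ is a JLT.** For $v\in\mathbb R^n$, write $v_0=\langle v,e_0\rangle$, and let $v'$ be the projection of $v$ onto the column space of $E$. Fix a set $V$ of at most $f$ vectors. By rotation invariance and a union bound, with probability at least $1-\delta$ we have $|\langle w,v\rangle|\le\rho\|v'\|$ for all $v\in V$. On this event, all $u,v\in V$ satisfy

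$$|\langle Su,Sv\rangle-\langle u,v\rangle|=|u^\top Av|\le\epsilon\big(|u_0|\,\|v'\|+\|u'\|\,|v_0|\big)\le\epsilon\|u\|\,\|v\|.$$

The last step is Cauchy–Schwarz in $\mathbb R^2$.

**The PSS condition fails.** For every outcome of $w$, the error of token $0$ is

$$r_0=E^\top(S^\top S-I)e_0=\frac\epsilon\rho\,E^\top w.$$

Its norm is $\epsilon/\rho>\epsilon$, which violates (1). ∎

This example is square, but the failure persists under compression. Build it in dimension $d+1$ with failure probability $\delta/2$. Append zero rows to $E$, and give $S$ a second diagonal block that is a Gaussian $JLT(\epsilon,\delta/2,f)$ on the new coordinates. A union bound and Cauchy–Schwarz show that the block matrix is a $JLT(\epsilon,\delta,f)$. Its number of rows does not depend on $n$, and $r_0$ is unchanged.
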